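# WITNESS: A staircase law for streams in which almost every sample is an anomaly

Claude

*Autonomous unpublished manuscript*

## Abstract

The FITNESS model of streaming anomaly detection charges an algorithm only on the normal points of a stream. Repeating the current sample therefore costs one unit of noise per normal point, however many anomalies there are. This raises the question, '*How rare can normal points be before the past stops helping?*' We answer it for Gaussian streams whose effective dimension is much larger than $\log T$. If $T^{1/\alpha}$ of the $T$ points are normal, the minimax regret per normal point converges to $\sqrt{1-1/\lfloor\alpha\rfloor}$ units of noise. The mean can thus be learnt from far more than $\sqrt T$ normal points and not from fewer. Below that threshold the past still helps, and its value falls in jumps at $T^{1/3},T^{1/4},\dots$ We also prove the corresponding law under drift, and mistake bounds that are tight up to constants with no limit on the corruptions. The upper bounds are attained by a deterministic online algorithm, WITNESS. Its analysis rests on a dimension-free counting inequality for point sets covered by orthonormal stars.

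## 1. Introduction

Sankararaman, Narayanaswamy, Singh and Song (2022) cast online anomaly detection (AD) as the estimation of a drifting parameter from a corrupted stream. Their regret has two distinctive features. First, the algorithm sees $X_t$ before it answers, and pays nothing if $X_t$ is an anomaly. It may therefore always act as if $X_t$ were normal, and their algorithm FITNESS uses $X_t$ as a reference for choosing past samples. Second, the worst corruption is chosen after the entire benign stream has been drawn. An anomaly may therefore depend on normal points that arrive later.

Because of the first feature, the model has no breakdown point. Rescale so that the noise vector has expected squared length $1$. Then the output $\theta_t=X_t$ loses about $1$ per normal point, even when almost every sample is an anomaly. The FITNESS analysis leaves this regime open. Its robustness guarantee assumes that anomalies are a vanishing fraction of the stream. Its corruption lower bound is only of order $d^{-1/2}$ per normal point in these units.

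We ask where between $0$ and $1$ the truth lies. With $n$ normal points among $T$ and no drift, the answer is as follows.

| Number of normal points | Limiting minimax regret per normal point |
|---|---|
| $T^{1/2}\ll n\le T$ | $0$ |
| $T^{1/3}\ll n\le T^{1/2}$ | $\sqrt{1/2}$ |
| $T^{1/4}\ll n\le T^{1/3}$ | $\sqrt{2/3}$ |
| $T^{1/(k+1)}\ll n\le T^{1/k}$ | $\sqrt{1-1/k}$ |

For example, an adversary gains nothing in the limit by going from $n^{2.01}$ anomalies to $n^{2.99}$.

### 1.1. Main Contributions

- We prove this staircase law, with exact constants, for an arbitrary drift budget $\Phi$ (Corollary 6.2).
- For every accuracy $r$ strictly between $\sqrt{1-1/k}$ and $\sqrt{1-1/(k+1)}$, we show that the minimax number of normal points with loss above $r$ is of order $(1+\Phi)^{k/(k+1)}T^{1/(k+1)}$. The corruptions are unlimited, and no logarithmic factor is lost (Corollary 6.3).
- We prove the geometric inequality that makes the steps flat (Theorem 6.5).
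- We show that the staircase disappears if anomalies cannot depend on the future (Proposition 5.1), and that no algorithm attains the first two steps at once (Remark 6.6).

## 2. Related Work

**Online estimation with outliers.** Our protocol is that of Sankararaman et al. (2022). Sankararaman and Narayanaswamy (2023) treat drift, heavy tails and corruptions with clipped SGD. Van Erven et al. (2021) study online convex optimization with regret counted only on inliers. These bounds grow with the number of outliers and are aimed at streams that are mostly normal. Our mistake bound does not involve that number.

**List-decodable and semi-verified learning.** When inliers are a minority, one can output a list containing a good estimate and select from it with trusted samples (Charikar et al., 2017; Diakonikolas et al., 2018). Chen et al. (2025) obtain arbitrary accuracy for Gaussians in this way. Their selection step uses trusted samples that are independent of the list. Our reference sample has already been seen by the adversary. Canonne et al. (2023) showed that dependence of outliers on inliers also changes the complexity of mean testing.

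**Semi-random planted clique.** The closest earlier result is due to Steinhardt (2017). Given a random vertex of a clique planted in a semi-random graph on $N$ vertices, he shows that the recovery threshold is $\widetilde\Theta(\sqrt N)$. His lower bound uses lines in a planar grid, and his upper bound uses the small intersections of competing cliques. Our threshold at $\sqrt T$ is a Gaussian analogue, and our lower bound uses a $k$-dimensional version of his grid. In the clique problem, recovery fails completely below the threshold. Our main task is to find what can still be achieved there. We know of no earlier counterpart to the upper bounds for $k\ge2$.

**Techniques.** Using averages of a few points as candidates is Maurey's empirical method (Pisier, 1981). Our priority rule is in the spirit of mistake-bound learning (Littlestone, 1988). The potential in Theorem 6.5 is a squared-distance potential of the kind used in approachability (Blackwell, 1956), and its conclusion has the exponent of the inequality of Loomis and Whitney (1949).

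## 3. Problem Setting

### 3.1. Notations and Definitions

Throughout, $T\ge2$, the letters $c,C$ denote positive absolute constants, and
$$\rho_k:=\sqrt{1-1/k}.$$

**Definition 3.1 (Benign stream).** A benign stream is $\widetilde X_t=\mu_t+Z_t\in\mathbb R^d$, $t\in[T]$, with deterministic means $\mu_t$ and i.i.d. noise $Z_t\sim\mathcal N(0,\Sigma)$. We choose units so that $\operatorname{tr}\Sigma=1$. The *effective dimension* is $d_*:=1/\|\Sigma\|$, which equals $d$ for isotropic noise.

**Definition 3.2 (Drift budget).** For $0\le\Phi\le T-1$, the means are *admissible* if
$$\sum_{t=2}^T\mathrm{TV}\big(\mathcal N(\mu_t,\Sigma),\mathcal N(\mu_{t-1},\Sigma)\big)\le\Phi .$$
We write $K:=\lfloor\Phi\rfloor+1$.

**Definition 3.3 (Near orthonormality).** A family $(z_i)$ is *$\zeta$-orthonormal* if $|\langle z_i,z_j\rangle-\mathbf 1(i=j)|\le\zeta$ for all $i,j$.

### 3.2. The Protocol

At time $t$ the algorithm $\mathcal A$ observes $X_t=\widetilde X_t+c_t$ and outputs a Borel function $\theta_t$ of $X_1,\dots,X_t$. Time $t$ is *normal* if $c_t=0$. At normal times the algorithm suffers the unobserved loss $\|\theta_t-\mu_t\|$. It is not told which times are normal.

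### 3.3. Performance Measures

The *regret with $n$ normal points* and the *number of mistakes at accuracy $r$* are
$$R_{\mathcal A}(n):=\sup_{\mu}\ \mathbb E\sup_{\mathbf c:\ \|\mathbf c\|_0=T-n}\ \sum_{t:\,c_t=0}\|\theta_t-\mu_t\|,$$
$$M_{\mathcal A}(r):=\sup_{\mu}\ \mathbb E\ \sup_{\mathbf c}\ \#\{t:\ c_t=0,\ \|\theta_t-\mu_t\|>r\}.$$
Here $\mu$ ranges over admissible means, and $\|\mathbf c\|_0$ counts the nonzero $c_t$. The inner supremum in $R_{\mathcal A}(n)$ is the FITNESS regret, except that the number of corruptions is fixed exactly rather than bounded above. We write $R^*(n)$ and $M^*(r)$ for the infima over algorithms.

## 4. Lower Bounds

Index time by a $k$-dimensional grid, and show the algorithm
$$Y_{(\omega_1,\dots,\omega_k)}=g_{1,\omega_1}+\dots+g_{k,\omega_k},$$
where the $g_{i,j}$ are independent copies of the noise. Every axis-parallel line of the grid carries an exact i.i.d. Gaussian sample around its own mean. Each point thus has $k$ equally good explanations, and one output has to serve them all.

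**Proposition 4.1.** *Let $k\ge2$, $0<\zeta<1/2$ and $p:=1-2ke^{-c\zeta^2d_*}$. Let $N_1,\dots,N_k$ be positive integers with $T_0:=KN_1\cdots N_k\le T$. Every algorithm $\mathcal A$ satisfies the following.*

1. *If $KN_i\le n_i\le KN_i+T-T_0$ for each $i$, then*
$$\frac1k\sum_{i=1}^k\frac{R_{\mathcal A}(n_i)}{KN_i}\ge p(1-2\zeta)\rho_k .$$
2. *If all $N_i$ equal $N$ and $r<(1-2\zeta)\rho_k$, then $M_{\mathcal A}(r)\ge pKN/k$.*

The proof is in Section 9. A grid must have integer dimension, so one might expect a better construction when $\log T/\log n$ is not an integer. Section 6 shows that there is none.

## 5. A Natural Approach That Fails

For a set $A$ of $q$ times, write $\nu_A:=\frac1q\sum_{s\in A}X_s$. The *most similar average* rule outputs the $\nu_A$ nearest to $X_t$, over all $q$-subsets $A$ of $[t-1]$. For $t\le q$ it outputs $X_t$. The usual semi-verified selection argument shows that this rule succeeds if the adversary cannot look ahead.

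**Proposition 5.1.** *Suppose that each $c_t$ is a fixed Borel function of $\widetilde X_1,\dots,\widetilde X_t$, and that $d_*\ge Cq^2\log(2T/\delta)$. With probability at least $1-\delta$, the most similar average has loss at most $4/\sqrt q$ at all but $2Kq$ normal times.*

The proof is in Section 10. Against such an adversary, the number of mistakes does not grow with $T$.

Against the adversary of Section 3 the rule fails. Placing $q$ copies of each normal point just before it forces $\theta_t=X_t$, using only $qn$ anomalies. Since similarity to the current sample can be forged, we need another way to rank candidates.

## 6. The WITNESS Algorithm

WITNESS ranks each candidate mean by *how often it has been overruled, counting only occasions that lie in nearly orthogonal directions*. It then moves a short distance from $X_t$, in a direction that helps all the highest-ranked candidates.

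Given an integer $k\ge1$ and $\varepsilon\in(0,1/3)$, set
$$\gamma:=\frac{1-\varepsilon}{\sqrt k},\qquad \eta:=\frac{\varepsilon^4}{2\cdot10^5k^3},\qquad q:=\Big\lceil\frac{32}{\eta^2}\Big\rceil,\qquad L:=\Big\lceil\frac{16k}{\varepsilon^2}\Big\rceil. \tag{1}$$

> **Algorithm 1: WITNESS$(k,\varepsilon)$**
>
> Restart after each *block* of $W:=\lceil T/K\rceil$ steps. A *candidate* is a set $A$ of $q$ earlier times in the current block. It has a list $S_A$ of *witnesses*, initially empty. On receiving $X_t$:
>
> 1. Let $V_t$ be the set of candidates with $\big|\|X_t-\nu_A\|^2-1\big|\le\eta$.
> 2. Find the least integer $j_t\ge0$ for which some $u$ with $\|u\|\le1$ satisfies
> $$\langle X_t-\nu_A,u\rangle\ge\gamma\quad\text{for all }A\in V_t\text{ with }|S_A|\ge j_t .$$
> Let $u_t$ be the shortest such $u$.
> 3. **Output** $\theta_t:=X_t-\gamma u_t$.
> 4. Call $A\in V_t$ *overruled* if $|S_A|<j_t$. For each overruled $A$, append $t$ to $S_A$ provided that $|\langle X_t-\nu_A,X_s-\nu_A\rangle|\le\eta$ for all $s\in S_A$.

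The integer $j_t$ exists because there are no constraints for large $j$. When $\Phi<1$ there is no restart, and the algorithm does not need to know $T$.

### 6.1. Guarantee for WITNESS

**Theorem 6.1.** *Let $P:=Ck^{12}\varepsilon^{-16}$ and $\delta\in(0,1)$, and suppose that $d_*\ge P\log(2T/\delta)$. For all admissible means, the following holds with probability at least $1-\delta$, simultaneously for all corruptions $\mathbf c$. At all but*
$$P\,K\,(T/K)^{1/(k+1)}$$
*normal times, WITNESS satisfies*
$$\|\theta_t-\mu_t\|^2\le1-\frac{1-3\varepsilon}{k}.$$

The proof is in Section 12. The next three corollaries combine it with Proposition 4.1, and are proved in Section 13.

### 6.2. WITNESS Attains the Minimax Regret

**Corollary 6.2 (Staircase law).** *Fix $k\ge1$. Consider any sequence of problems with $d_*/\log T\to\infty$ and*
$$\Big(\frac nK\Big)^{k}\le\frac TK=o\Big(\Big(\frac nK\Big)^{k+1}\Big).$$
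*Then $R^*(n)/n\to\sqrt{1-1/k}$. In particular, if $\Phi=0$ and $n=\lfloor T^{1/\alpha}\rfloor$ for a fixed real $\alpha\ge1$, the limit as $T\to\infty$ is $\sqrt{1-1/\lfloor\alpha\rfloor}$.*

### 6.3. WITNESS Makes the Optimal Number of Mistakes

**Corollary 6.3.** *Let $k\ge1$ and $\rho_k<r<\rho_{k+1}$. There are constants $c_r,C_r>0$, depending only on $r$, such that for all $T$, $\Phi$ and $\Sigma$ with $d_*\ge C_r\log T$,*
$$c_r\,K^{\frac k{k+1}}T^{\frac1{k+1}}\ \le\ M^*(r)\ \le\ C_r\,K^{\frac k{k+1}}T^{\frac1{k+1}} .$$

Without drift, accuracies $0.01$ and $0.70$ both cost $\Theta(T^{1/2})$ mistakes, whereas accuracy $0.71$ costs $\Theta(T^{1/3})$.

### 6.4. Superpolynomially Many Anomalies

Since $P$ is polynomial in $k$, we may let $k$ grow. This gives the exact first-order gain over repeating the current sample.

**Corollary 6.4.** *Let $\Phi=0$, $n\to\infty$ and $d_*\ge(\log T)^{13}$. If $\alpha:=\log T/\log n$ satisfies $\alpha\to\infty$ and $\alpha=n^{o(1)}$, then*
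$$\frac{R^*(n)}n=1-(1+o(1))\frac{\log n}{2\log T}.$$

### 6.5. The Key Idea in WITNESS

A candidate is overruled only when the candidates of at least its rank have no common good direction. A long witness list therefore produces other long lists, which produce further ones. We show that this requires as many data points as a grid of dimension $k+1$, up to a factor depending on $k$ and $\varepsilon$.

An *$m$-star centred at $\nu$* is a set of $m$ points $x$ whose offsets $x-\nu$ are $\eta$-orthonormal. A set $\mathcal C\subseteq\mathbb R^d$ *contests* a point $x$ if, for every $v\in\mathbb R^d$, some $\nu\in\mathcal C$ satisfies
$$\|x-\nu\|^2\le2\qquad\text{and}\qquad\langle x-\nu,v\rangle\le\gamma\|v\| .$$

**Theorem 6.5 (Star inequality).** *Take $\gamma,\eta,L$ from (1). Let $D\subset\mathbb R^d$ be finite, and let $\mathcal C_0,\dots,\mathcal C_L\subseteq\mathbb R^d$ with $\mathcal C_0\ne\emptyset$. Suppose that, for $1\le i\le L$, every $\nu\in\mathcal C_{i-1}$ is the centre of an $m$-star in $D$ all of whose points are contested by $\mathcal C_i$. Then*
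$$m\le\frac{2L}{\eta}\,|D|^{1/(k+1)} .$$

The proof, in Section 11, follows a walk that alternates between centres and data points. Each step from a centre to a random point of its star adds a new orthonormal direction. The walk tries to keep a large total displacement along $k$ of these directions. The step to the point gains about $1$, and the step to the next centre can be chosen to lose at most about $\gamma\sqrt k=1-\varepsilon$. A quadratic penalty stops the surplus from accumulating in only $k$ directions. So the walk reaches a data point that is correlated with $k+1$ of its random choices. Any fixed point has this property with probability $O(m^{-(k+1)})$. The steps of the staircase are flat because the number of such choices is an integer.

### 6.6. Known $k$ Assumption

To minimize regret, WITNESS must be told which step to aim for. This cannot be avoided.

**Remark 6.6.** Let $\Phi=0$, $T=s^5$, $n_1=s^3$ and $n_2=s^2$, with $s\to\infty$ and $d_*/\log T\to\infty$. By Corollary 6.2, the optimal regrets per normal point tend to $0$ and $1/\sqrt2$. However, Proposition 4.1 with $k=2$ gives
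$$\frac{R_{\mathcal A}(n_1)}{n_1}+\frac{R_{\mathcal A}(n_2)}{n_2}\ge\sqrt2-o(1)$$
for every $\mathcal A$. An algorithm that learns the mean from $T^{0.6}$ normal points is therefore worse than $\theta_t=X_t$ when there are $T^{0.4}$.

### 6.7. Computation

Each step examines at most $W^q$ candidates and solves at most $W+1$ convex quadratic programs. The running time is polynomial in $T$ and $d$ for fixed $k$ and $\varepsilon$. The exponent is very large, and we do not claim that the algorithm is practical.

## 7. Conclusions and Future Work

Under the FITNESS regret, the past remains useful even when normal points are polynomially rare, and its limiting value is determined by a single integer. Our results assume a known noise level $\operatorname{tr}\Sigma$, a known drift budget, and effective dimension at least a large multiple of $\log T$. They do not determine the regret inside the constant-factor windows $T=a\,n^{k+1}$ with fixed $a<1$, or the number of mistakes at exactly $r=\rho_k$. Finding a practical algorithm with the same guarantee is also open.

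## References

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8.

Canonne, C. L., Hopkins, S. B., Li, J., Liu, A., and Narayanan, S. (2023). The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination. *arXiv:2307.10273*.

Charikar, M., Steinhardt, J., and Valiant, G. (2017). Learning from untrusted data. In *STOC*.

Chen, Z., Compton, S., Kane, D., and Li, J. (2025). High-accuracy list-decodable mean estimation. *arXiv:2511.17822*.

Diakonikolas, I., Kane, D. M., and Stewart, A. (2018). List-decodable robust mean estimation and learning mixtures of spherical Gaussians. In *STOC*.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318.

Loomis, L. H. and Whitney, H. (1949). An inequality related to the isoperimetric inequality. *Bulletin of the AMS*, 55:961–962.

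Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Sankararaman, A. and Narayanaswamy, B. (2023). Online robust non-stationary estimation. In *NeurIPS*.

Sankararaman, A., Narayanaswamy, B., Singh, V., and Song, Z. (2022). FITNESS: (Fine Tune on New and Similar Samples) to detect anomalies in streams with drift and outliers. In *ICML*, PMLR 162.

Steinhardt, J. (2017). Does robustness imply tractability? A lower bound for planted clique in the semi-random model. *arXiv:1704.05120*.

van Erven, T., Sachs, S., Koolen, W. M., and Kotłowski, W. (2021). Robust online convex optimization in the presence of outliers. In *COLT*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

# APPENDIX

## 8. Supporting Lemmas

**Lemma 8.1.** *Let $Z,Z'$ be independent $\mathcal N(0,\Sigma)$ vectors, $v$ a unit vector, and $0<\zeta\le1$. Each of $|\|Z\|^2-1|$, $|\langle Z,Z'\rangle|$ and $|\langle Z,v\rangle|$ exceeds $\zeta$ with probability at most $2e^{-c\zeta^2d_*}$. Hence $(Z_t)_{t\le T}$ is $\zeta$-orthonormal with probability at least $1-2T^2e^{-c\zeta^2d_*}$.*

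*Proof.* Let $\sigma_i$ be the eigenvalues of $\Sigma$. The first two quantities have the form $|\sum_i\sigma_iU_i|$, where the $U_i$ are independent, centred, and have bounded sub-exponential norm. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2) bounds the probability by
$$2\exp\Big(-c\min\Big\{\frac{\zeta^2}{\sum_i\sigma_i^2},\ \frac{\zeta}{\max_i\sigma_i}\Big\}\Big),$$
and $\sum_i\sigma_i^2\le\max_i\sigma_i=1/d_*$. The variable $\langle Z,v\rangle$ is Gaussian with variance at most $1/d_*$. A union bound gives the last claim. □

**Lemma 8.2 (Bessel-type bound).** *Let $(z_i)$ be a finite $\zeta$-orthonormal family, $\|v\|\le B$, $\beta>0$ and $2\zeta B^2\le\beta^2$. Then at most $2B^2/\beta^2$ indices satisfy $|\langle z_i,v\rangle|\ge\beta$.*

*Proof.* Suppose that there are $s\ge1$ such indices. Let $w$ be the sum of the corresponding $z_i$, each multiplied by the sign of $\langle z_i,v\rangle$. Then
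$$s^2\beta^2\le\langle w,v\rangle^2\le B^2(s+\zeta s^2)\le B^2s+s^2\beta^2/2,$$
which gives the claim. □

**Lemma 8.3.** *For admissible means, $[T]$ splits into at most $2K$ intervals, called segments, within each of which $\|\mu_s-\mu_t\|\le2/\sqrt{d_*}$.*

*Proof.* From left to right, take maximal intervals whose internal steps have total drift at most $1/2$. Every interval but the last, together with the step leaving it, uses more than $1/2$ of the budget $\Phi<K$. So there are at most $2K$ intervals.

Within one interval, any two of the laws are at total variation distance at most $1/2$. If their means were more than $2/\sqrt{d_*}$ apart, the half-space bisecting the means would show that this distance is at least $\mathbb P(|\mathcal N(0,1)|\le1)>1/2$. □

## 9. Proof of Proposition 4.1

**One point.** Let $g_1,\dots,g_k$ be i.i.d. $\mathcal N(0,\Sigma)$, and put $w_i:=g_i-\frac1k\sum_jg_j$. Then $\sum_iw_i=0$ and $w_i\sim\mathcal N(0,\rho_k^2\Sigma)$. By Lemma 8.1, with probability at least $p$, all $\|w_i\|^2/\rho_k^2$ lie in $[1-\zeta,1+\zeta]$. On that event, for every $y\in\mathbb R^d$,
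$$\rho_k\sqrt{1+\zeta}\,\sum_i\|g_i-y\|\ \ge\ \sum_i\langle g_i-y,w_i\rangle=\sum_i\|w_i\|^2\ \ge\ k\rho_k^2(1-\zeta).$$
Thus, with probability at least $p$,
$$\inf_y\ \frac1k\sum_i\|g_i-y\|\ge(1-2\zeta)\rho_k. \tag{2}$$

**The observed stream.** Let $G:=[N_1]\times\dots\times[N_k]$. Divide the first $T_0$ times into $K$ consecutive groups of size $|G|$, and label the times of group $b$ by $(b,\omega)$, $\omega\in G$. Draw independent $g^b_{i,j}\sim\mathcal N(0,\Sigma)$, and set $Y_{b,\omega}:=\sum_ig^b_{i,\omega_i}$. Let $\theta_{b,\omega}$ be the outputs of $\mathcal A$ on $Y$, and put $y_{b,\omega}:=Y_{b,\omega}-\theta_{b,\omega}$.

**Its explanations.** Fix a direction $i$ and a line $\ell\subseteq G$ along which only coordinate $i$ varies. Define a benign stream as follows.

- Throughout group $b$, the mean is $\sum_{i'\ne i}g^b_{i',\omega_{i'}}$, which is the same for all $\omega\in\ell$. After time $T_0$ the mean stays constant.
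- The noise at $(b,\omega)$ with $\omega\in\ell$ is $g^b_{i,\omega_i}$. At all other times it is drawn afresh.

The noise vectors are i.i.d. and independent of the means. The mean changes at most $K-1\le\Phi$ times. Conditionally on the means, this is therefore an admissible benign stream.

Corrupt it by replacing the sample at each $(b,\omega)$ with $\omega\notin\ell$ by $Y_{b,\omega}$. After time $T_0$, corrupt all but $n_i-KN_i$ samples arbitrarily. Almost surely there are exactly $n_i$ normal times, and the algorithm sees $Y$ up to time $T_0$. Its loss at $(b,\omega)$ with $\omega\in\ell$ is $\|g^b_{i,\omega_i}-y_{b,\omega}\|$.

The supremum over admissible means is at least the average over our random means. Averaging also over the $|G|/N_i$ lines in direction $i$ gives
$$\frac{R_{\mathcal A}(n_i)}{KN_i}\ \ge\ \frac1{K|G|}\sum_{b,\omega}\mathbb E\,\|g^b_{i,\omega_i}-y_{b,\omega}\| .$$
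Average over $i$ and apply (2) at each $(b,\omega)$. This proves part 1.

For part 2, the same construction gives
$$\frac{M_{\mathcal A}(r)}{KN}\ \ge\ \frac1{K|G|}\sum_{b,\omega}\mathbb P\big(\|g^b_{i,\omega_i}-y_{b,\omega}\|>r\big)$$
for each $i$. When (2) holds, at least one of the $k$ distances exceeds $r$. Summing over $i$ yields $kM_{\mathcal A}(r)\ge pKN$. □

## 10. Proof of Proposition 5.1

Put $h:=q^{-1/2}$. By assumption, $Z_t$ is independent of $X_1,\dots,X_{t-1}$. Apply Lemma 8.1, with a union bound over the at most $T^{q+1}$ pairs $(t,A)$. With probability at least $1-\delta$, the noise is $(1/q)$-orthonormal and
$$|\langle Z_t,\nu_A-\mu_t\rangle|\le h\|\nu_A-\mu_t\|$$
for all $t$ and all $q$-subsets $A$ of $[t-1]$.

Let $A$ consist of the first $q$ normal times of a segment, and let $t$ be a later normal time in that segment. Then $\|\nu_A-\mu_t\|\le\sqrt{2/q}+2/\sqrt{d_*}\le2h$. Write $e:=\|\theta_t-\mu_t\|$. Expanding $\|X_t-\theta_t\|^2\le\|X_t-\nu_A\|^2$ gives $e^2-2he\le8h^2$, so $e\le4h$. We have excluded at most $q$ normal times in each of at most $2K$ segments. □

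## 11. Proof of Theorem 6.5

### 11.1. Notations and Definitions

Translate so that $\nu_0:=0$ lies in $\mathcal C_0$. For each $i$ and each $\nu\in\mathcal C_{i-1}$, fix a star as in the hypothesis. We may assume that $m\ge2(k+1)/\eta$, since otherwise the conclusion follows from $L\ge k+1$. Put
$$\lambda:=\frac\varepsilon4,\qquad\beta:=\frac{\varepsilon}{20k},\qquad B:=\frac{14\sqrt k}{\varepsilon}.$$
Then $\eta\le\beta$ and $2B^2/\beta^2=156800\,k^3/\varepsilon^4\le1/\eta$. Lemma 8.2 therefore gives:

$(\ast)$ *If $\|v\|\le B$, then at most $1/\eta$ offsets $z$ of any star satisfy $|\langle z,v\rangle|\ge\beta$.*

We run a random walk that maintains a set $I$ of indices, initially empty. Write $a_I:=\sum_{j\in I}z_j$. Round $i=1,\dots,L$ starts at $\nu_{i-1}\in\mathcal C_{i-1}$ and has three steps.

**(a)** Choose $x_i$ uniformly among the points of the star of $\nu_{i-1}$ whose offset $z_i:=x_i-\nu_{i-1}$ satisfies
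$$|\langle z_i,\nu_{i-1}\rangle|<\beta\qquad\text{and}\qquad|\langle z_i,z_j\rangle|<\beta\ \text{ for all }j\in I.$$
Add $i$ to $I$.

**(b)** If $|I|=k+1$ and $\langle x_i,z_j\rangle\ge\beta$ for all $j\in I$, *stop at $x_i$*. Otherwise, if $|I|=k+1$, delete from $I$ the least $j$ with $\langle x_i,z_j\rangle<\beta$.

**(c)** Put $v:=a_I-\lambda x_i$. Since $\mathcal C_i$ contests $x_i$, we can choose $\nu_i\in\mathcal C_i$ with $\|x_i-\nu_i\|^2\le2$ and $\langle x_i-\nu_i,v\rangle\le\gamma\|v\|$. Make this choice by any fixed rule.

Define the potential
$$\Psi(y,I):=\langle y,a_I\rangle-\frac\lambda2\|y\|^2=\frac{\|a_I\|^2-\|a_I-\lambda y\|^2}{2\lambda}.$$

### 11.2. The Walk Stops

**Lemma 11.1.** *In every round that is played, at least $m/2$ points are available in step (a), and $\|x_i\|\le B$. The walk always stops within $L$ rounds.*

*Proof.* By construction, $(z_j)_{j\in I}$ is $\beta$-orthonormal. Also $|I|\le k$ at the start of each round and during step (c). Whenever $|I|\le k$, we have $\|a_I\|^2\le k(1+k\beta)<2k$. The second formula for $\Psi$ then gives
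$$\Psi(y,I)<4k/\varepsilon, \tag{3}$$
and also
$$\Psi(y,I)\ge0\ \Longrightarrow\ \|a_I-\lambda y\|\le\sqrt{k(1+k\beta)}\ \text{ and }\ \|y\|\le\frac{2\|a_I\|}{\lambda}\le\frac{12\sqrt k}{\varepsilon}. \tag{4}$$

We show by induction that $\Psi(\nu_{i-1},I)\ge(i-1)\varepsilon/4$ at the start of round $i$. For $i=1$ both sides vanish. Assume the claim for $i$.

By (4), $\|\nu_{i-1}\|\le12\sqrt k/\varepsilon$. So $(\ast)$ excludes at most $(k+1)/\eta\le m/2$ points in step (a), and $\|x_i\|\le\|\nu_{i-1}\|+\sqrt2\le B$.

In step (a), with $I$ denoting the set before $i$ is added,
$$\begin{aligned}\Psi(x_i,I\cup\{i\})-\Psi(\nu_{i-1},I)&=\langle z_i,a_I\rangle+(1-\lambda)\langle z_i,\nu_{i-1}\rangle+(1-\lambda/2)\|z_i\|^2\\&\ge1-\lambda-(k+2)\beta .\end{aligned}$$

A deletion in step (b) changes the potential by $-\langle x_i,z_j\rangle>-\beta$. So before step (c) the potential has risen by at least $1-\lambda-(k+3)\beta>0$. In particular (4) applies at $x_i$, and gives
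$$\gamma\|v\|\le(1-\varepsilon)\sqrt{1+k\beta}\le1-\varepsilon+k\beta .$$

In step (c), therefore,
$$\Psi(\nu_i,I)-\Psi(x_i,I)=-\langle x_i-\nu_i,v\rangle-\frac\lambda2\|x_i-\nu_i\|^2\ge-(1-\varepsilon+k\beta)-\lambda .$$

The total gain in the round is at least
$$\varepsilon-2\lambda-(2k+3)\beta\ \ge\ \varepsilon/2-5k\beta=\varepsilon/4,$$
which completes the induction. If round $L$ were completed without stopping, the potential would be at least $L\varepsilon/4\ge4k/\varepsilon$, contradicting (3). □

### 11.3. Concluding the Proof

Fix $x\in D$ with $\|x\|\le B$. Let $H_i(x)$ be the event that round $i$ is played and $\langle x,z_i\rangle\ge\beta$. By $(\ast)$ and Lemma 11.1, its conditional probability given the earlier rounds is at most $2/(\eta m)$.

If the walk stops at $x$, then at least $k+1$ of the events $H_1(x),\dots,H_L(x)$ occur. Successive conditioning and a union bound over the set of rounds give
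$$\mathbb P(\text{the walk stops at }x)\le\binom L{k+1}\Big(\frac2{\eta m}\Big)^{k+1}\le\Big(\frac{2L}{\eta m}\Big)^{k+1}.$$
By Lemma 11.1, the walk always stops at some such $x$. Hence $1\le|D|\,\big(2L/(\eta m)\big)^{k+1}$. □

## 12. Proof of Theorem 6.1

### 12.1. Witness Lists Are Short

**Lemma 12.1.** *On every input, every witness list has length at most $3L^2\eta^{-1}W^{1/(k+1)}$.*

*Proof.* Fix a block, and let $D$ be its set of observations, so that $|D|\le W$. Put $m:=\lfloor2L\eta^{-1}W^{1/(k+1)}\rfloor+1$. For $0\le i\le L$, let
$$\mathcal C_i:=\{\nu_A:\ |S_A|\ge(L-i)m\text{ at the end of the block}\}.$$

Let $1\le i\le L$, put $j:=(L-i)m$, and take a candidate $A$ whose final list has length at least $j+m$. By Lines 1 and 4, the observations at its witnesses in positions $j+1,\dots,j+m$ form an $m$-star centred at $\nu_A$.

Let $t$ be one of these witnesses. Just before it was appended we had $j\le|S_A|<j_t$. By the minimality of $j_t$, the system in Line 2 has no solution at threshold $j$. So for each $u$ with $\|u\|\le1$, some $A'\in V_t$ had
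$$|S_{A'}|\ge j\qquad\text{and}\qquad\langle X_t-\nu_{A'},u\rangle<\gamma .$$
Lists only grow, so $\nu_{A'}\in\mathcal C_i$. Also $\|X_t-\nu_{A'}\|^2\le1+\eta\le2$. Taking $u=v/\|v\|$, or $u=0$ when $v=0$, shows that $\mathcal C_i$ contests $X_t$.

If $\mathcal C_0$ were nonempty, Theorem 6.5 would contradict the choice of $m$. So every list is shorter than $Lm\le3L^2\eta^{-1}W^{1/(k+1)}$. □

### 12.2. Concluding the Proof

Put $\xi:=\eta^2/32$, so that $1/q\le\xi$. Let $\mathcal E$ be the event that $(Z_t)_{t\le T}$ is $\xi$-orthonormal. Since $\xi^{-2}=O(k^{12}\varepsilon^{-16})$, the hypothesis on $d_*$ gives $\mathbb P(\mathcal E)\ge1-\delta$ and $2/\sqrt{d_*}\le\xi$. The event $\mathcal E$ does not involve $\mathbf c$, and the rest of the proof is deterministic on $\mathcal E$.

Intersecting the blocks with the segments of Lemma 8.3 gives at most $3K$ *pieces*. Fix a piece with more than $q$ normal times. Let $A$ consist of the first $q$ of them, and let $J$ contain the rest.

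**The candidate $A$ is always in $V_t$.** For $t\in J$, write
$$o_t:=X_t-\nu_A=Z_t-\bar Z+e_t,\qquad\bar Z:=\frac1q\sum_{s\in A}Z_s,\qquad e_t:=\mu_t-\frac1q\sum_{s\in A}\mu_s .$$
We have $\|\bar Z\|^2\le1/q+\xi\le2\xi$, $|\langle Z_t,\bar Z\rangle|\le\xi$ and $\|e_t\|\le\xi$. Hence $(Z_t-\bar Z)_{t\in J}$ is $5\xi$-orthonormal. Adding the $e_t$ changes each inner product by at most $2\xi\sqrt{1+5\xi}+\xi^2\le3\xi$. Therefore
$$(o_t)_{t\in J}\text{ is }\tfrac{\eta^2}4\text{-orthonormal},\qquad\|o_t-Z_t\|\le\sqrt{2\xi}+\xi\le\eta/2. \tag{5}$$
In particular, $A\in V_t$ for all $t\in J$.

**If $A$ is not overruled, the loss is small.** In this case $\langle o_t,u_t\rangle\ge\gamma$, so $\langle Z_t,u_t\rangle\ge\gamma-\eta/2$ by (5). Thus
$$\begin{aligned}\|\theta_t-\mu_t\|^2=\|Z_t-\gamma u_t\|^2&\le1+\xi-2\gamma(\gamma-\eta/2)+\gamma^2\\&\le1-\gamma^2+2\eta\ \le\ 1-\frac{1-3\varepsilon}k .\end{aligned}$$

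**The candidate $A$ is rarely overruled.** Suppose that $A$ is overruled at $t\in J$. Then some $s$ in the final list $S_A$ satisfies
$$|\langle o_t,X_s-\nu_A\rangle|\ge\eta .$$
Indeed, either $t$ is appended and $s=t$ works, or an earlier witness prevents this. The witness $s$ may be an anomaly, but Line 1 guarantees that $\|X_s-\nu_A\|^2\le2$.

By (5) and Lemma 8.2, with $\zeta=\eta^2/4$, $B^2=2$ and $\beta=\eta$, each witness accounts for at most $4/\eta^2$ times $t\in J$. By Lemma 12.1, $A$ is overruled at no more than $12L^2\eta^{-3}W^{1/(k+1)}$ times of $J$.

Finally, add the first $q$ normal times of each piece, and use $W\le2T/K$. The number of exceptional normal times is at most
$$3K\big(q+12L^2\eta^{-3}W^{1/(k+1)}\big)\le PK(T/K)^{1/(k+1)}.\qquad\square$$

## 13. Proofs of the Corollaries of Theorem 6.1

At every normal time, WITNESS has loss at most $1+\|Z_t\|$. This is at most $3$ on $\mathcal E$. By Cauchy–Schwarz,
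$$\mathbb E\big[(1+\max_t\|Z_t\|)\mathbf 1_{\mathcal E^c}\big]\le(1+\sqrt T)\sqrt\delta .$$
Take $\delta=T^{-3}$. Whenever $d_*\ge4P\log(2T)$, we obtain
$$\frac{R^*(n)}n\le\sqrt{1-\frac{1-3\varepsilon}k}+\frac{3P\,(T/K)^{1/(k+1)}}{n/K}+\frac2T. \tag{6}$$

### 13.1. Proof of Corollary 6.2

The hypothesis implies that $n/K\to\infty$. For fixed $\varepsilon$, the last two terms of (6) tend to zero. Letting $\varepsilon\downarrow0$ gives $\limsup R^*(n)/n\le\rho_k$.

The lower bound is trivial for $k=1$. For $k\ge2$, put $N:=\lfloor n/K\rfloor$. Then
$$T-KN^k\ge K\big((n/K)^k-N^k\big)\ge n-KN .$$
So part 1 of Proposition 4.1 applies with all $N_i=N$ and $n_i=n$. For fixed $\zeta$, both $p$ and $KN/n$ tend to $1$. Now let $\zeta\downarrow0$. □

### 13.2. Proof of Corollary 6.3

For the upper bound, choose $\varepsilon$ with $1-(1-3\varepsilon)/k\le r^2$, and apply Theorem 6.1 with $\delta=1/T$. The failure event contributes at most one mistake in expectation.

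For the lower bound, choose $\zeta$ with $(1-2\zeta)\rho_{k+1}>r$. Apply part 2 of Proposition 4.1 with $k+1$ directions and
$$N:=\lfloor(T/K)^{1/(k+1)}\rfloor\ge\tfrac12(T/K)^{1/(k+1)}.$$
For $C_r$ large enough, we have $p\ge1/2$. □

### 13.3. Proof of Corollary 6.4

Fix $\varepsilon$ and take $k:=\lceil(1+\varepsilon)\alpha\rceil$. Since $k=o(\log T)$, the dimension condition for (6) eventually holds. Since $k=n^{o(1)}$, the middle term of (6) is at most $3Pn^{-\varepsilon/(1+\varepsilon)}=o(1/k)$. Hence
$$\frac{R^*(n)}n\le1-\frac{1-3\varepsilon-o(1)}{2(1+\varepsilon)\alpha},$$
and $\varepsilon$ is arbitrary.

For the lower bound, apply Proposition 4.1 with $k:=\lfloor\alpha\rfloor$, all $N_i=n_i=n$, and $\zeta:=k^{-2}$. Eventually $\zeta^2d_*\ge k^9$, so
$$\frac{R^*(n)}n\ge p(1-2\zeta)\rho_k=1-\frac{1+o(1)}{2\alpha}.\qquad\square$$
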